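# Three Logarithms: Dynamics and Worst-Case Convergence of Weight Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight normalization is expected to speed up convergence to a large margin classifier. For a linear network with one support vector under the exponential loss, Banburski et al. obtained the rate $t^{-\frac12\log t}$, against $1/\log t$ for standard gradient flow. We determine how far this extends to multilayer networks. We construct a two-layer convolutional ReLU network, with seven weights and four training points, on which the weight-normalized flow converges at the rate $\Theta(1/\log\log\log t)$ from an open set of initial conditions. From the same initial weights, standard gradient flow reaches a different classifier of the same margin at a rate polynomial in $1/\log t$. Up to the exponent, this is the worst case. Once the loss is below one, the layerwise weight-normalized flow of every two-layer network converges at a rate polynomial in $1/\log\log\log t$. At depth three or more, and for fully connected networks of any depth, the rate is polynomial in $1/\log t$. The bound at depth two rests on a gradient inequality for sums of exponentials of semialgebraic functions.

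## 1 Introduction

A network trained on the exponential loss keeps changing after it fits the data. Its norm diverges, and its predictions depend only on the normalized weights. Three questions arise about these weights: 1) *whether* they converge, 2) *to which* classifier, and 3) *how fast*. This paper is mainly about the third.

Banburski et al. [1] compare standard gradient flow with a flow in which the norm and the direction of each layer are separate parameters. They identify the second system with weight normalization [2] and observe that the two have the same stationary directions. For a linear network with a single effective support vector, they derive the rates $1/\log t$ and $t^{-\frac12\log t}$ respectively. In that setting weight normalization reaches the same equilibrium much sooner. With many training points, their experiments suggest that it slows to $1/\log t$. They leave the multilayer rates undetermined.

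Our *main result* is that *the worst-case rate of weight normalization at depth two involves exactly three iterated logarithms*. On an explicit ReLU network it needs time $\exp\exp\exp(\Theta(1/\epsilon))$ to come within $\epsilon$ of its limit. No two-layer network needs more than $\exp\exp\exp(\mathrm{poly}(1/\epsilon))$. We also show the following.

- On the same network and from the same initial weights, standard gradient flow needs only time $\exp(\mathrm{poly}(1/\epsilon))$. The two limits maximize the margin locally and have equal margins, but they disagree on some test points.
- Depth two is exceptional. With three or more layers, weight normalization converges at a rate polynomial in $1/\log t$.
- The same rate holds for fully connected networks of every depth, so the weight sharing in our example is needed.
- At a limit where the network is smooth, a rate $o(1/\log t)$ requires the tangential gradients of the support vectors to sum to zero.

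The upper bounds prove in particular that the normalized weights converge. They assume neither smoothness nor convergence of the gradients.

## 2 Networks and flows: definitions and properties

*Definitions.* A network with $K$ layers is a function $f(W;x)$ of weight arrays $W=(W_1,\dots,W_K)$ that is locally Lipschitz and semialgebraic in $W$, and positively homogeneous of degree one in each $W_k$. This covers bias-free networks built from fully connected layers, convolutions, pooling and the ReLU $\sigma$. We call the network *fully connected* if $f=W_K\sigma(W_{K-1}\cdots\sigma(W_1x))$. All norms are Euclidean (Frobenius).

*Normalized weights.* Write $W_k=\rho_kV_k$ with $\|V_k\|=1$, and let $\rho=\prod_k\rho_k$. Thus $V=(V_1,\dots,V_K)$ lies on a product of spheres. For data $(x_n,y_n)_{n\le N}$ with $y_n=\pm1$, put
$$f_n(V)=y_nf(V;x_n),\qquad L=\sum_n e^{-\rho f_n(V)}.$$
The margin is $\min_nf_n(V)$. The points attaining it are the support vectors.

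*Gradient flows.* Standard gradient flow is $\dot W=-\nabla_WL$. The weight-normalized flow, called dynamics (B) in [1], is
$$\dot\rho_k=\frac{\rho}{\rho_k}\sum_ne^{-\rho f_n}f_n,\qquad \dot V=\rho\sum_ne^{-\rho f_n}g_n. \tag{1}$$
Here $g_n$ is the gradient of $f_n$ projected on the tangent space of the product of spheres. Where $f_n$ is not smooth, $g_n$ may be the projection of any element of the Clarke subdifferential $\partial f_n(V)$. A solution is a locally absolutely continuous curve on $[0,\infty)$ satisfying (1) almost everywhere.

*Chain rule.* Along any absolutely continuous curve $V(r)$, for almost every $r$ and every choice of $g_n$,
$$\tfrac{d}{dr}f_n(V)=\big\langle g_n,\tfrac{dV}{dr}\big\rangle. \tag{2}$$
This holds for all locally Lipschitz semialgebraic functions [15, Theorem 5.8]. The graph of $\partial f_n$ is semialgebraic.

*Separability.* As in [4, 5], we start at a time when $L<1$, and call it $t=0$. This condition implies that the data are separated. Every trajectory whose loss tends to zero reaches it.

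*Constants.* Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the network, the data and the trajectory. They may change from line to line.

## 3 Related work

For linear classifiers, standard gradient descent converges in direction at the rate $O(1/\log t)$ on almost all separable data [3]. For homogeneous networks, Lyu and Li [4] introduced the monotone smoothed margin that we use below. Ji and Telgarsky [5] proved that standard gradient flow converges in direction, without an explicit rate. Their theorem does not control $V$ in (1), because the direction of the whole parameter vector is dominated by the diverging $\rho_k$. Smorodinsky, Gimpelson and Safran [6] proved a rate $\Theta(1/\log t)$ for the robustness margin of a ReLU network with two neurons.

The closest work on weight normalization is that of Morwani and Ramaswamy [7]. For smooth networks normalized neuron by neuron, they deduce convergence of the weight directions from an assumption that the gradient direction converges. Their rates concern the loss. Wu et al. [8] study weight normalization for least squares. Cao et al. [9] prove that batch-normalized linear models approach a uniform margin at the rate $\exp(-\Omega(\log^2t))$. We know of no earlier general rate for the normalized weights in (1), and of no lower bound for them involving iterated logarithms.

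Our example uses the one-filter architecture studied in [10]. The role of the entropy of dual variables in exponential penalties goes back at least to Cominetti and San Martín [11]. We prove our gradient inequalities by Kurdyka's method of following a curve on which the gradient is nearly smallest [12]. Łojasiewicz inequalities with exponential moduli are known for larger classes of functions [13, 14]. Lemma 7 uses the positivity of the terms of the loss to obtain a single logarithmic factor, whatever the dimension and the number of terms.

## 4 Main results

We first rescale time. We then construct the slow example and compare the two flows on it. The upper bounds follow, and Theorem 1 at the end of the section collects the results.

### 4.1 Rescaled time

Define
$$p_n=\frac{e^{-\rho f_n}}{L},\quad \Phi=\sum_np_nf_n,\quad g=\sum_np_ng_n,\quad F=-\frac{\log L}{\rho},\quad H(p)=-\sum_np_n\log p_n .$$
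Then $F\le\min_nf_n$ and $\Phi=F+H/\rho$, with $0\le H\le\log N$. Let $d\tau=\rho L\,dt$. In Section 4 a prime denotes $d/d\tau$. Equations (1) and (2) give
$$V'=g,\qquad(\rho_k^2)'=2\Phi,\qquad F'=\|g\|^2+\frac{H\rho'}{\rho^2}. \tag{3}$$

**Lemma 1.** *As $t\to\infty$, we have $\tau\to\infty$, and $F$ increases to a limit $\gamma>0$. Moreover $\Phi\to\gamma$, $\rho_k^2\sim2\gamma\tau$ and $\log t\sim\gamma\rho$.*

*Proof.* While $F>0$, we have $\Phi>0$, so $\rho$ increases and $F'\ge0$. Hence $F\ge F(0)>0$ for all time, and $F$ is bounded by compactness. If $\tau$ were bounded, then $\rho$ would be bounded and $\rho L\ge c$. This gives $\tau\ge ct$, a contradiction.

Thus $\rho\to\infty$, $\Phi\to\gamma$ and $\rho_k^2\sim2\gamma\tau$. Finally, $dt/d\tau=e^{\rho F}/\rho$ with $\rho F\sim\gamma(2\gamma\tau)^{K/2}$. Integration gives $\log t\sim\gamma\rho$. ∎

Informally, the identity $F=\Phi-H/\rho$ explains why depth matters. Along a continuum of margin maximizers, the entropy exerts a force of order $1/\rho\asymp\tau^{-K/2}$. This is integrable for $K\ge3$ but not for $K=2$. In our example the force has a coefficient that vanishes to infinite order at the limit.

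### 4.2 A two-layer network that needs three logarithms

#### 4.2.1 The network and the data

An input is a $5\times2$ matrix $x$ whose rows are five patches. The network has one filter $w\in\mathbb R^2$ and output weights $a\in\mathbb R^5$:
$$f(w,a;x)=a^\top\sigma(xw).$$
Each layer is a single weight vector, so normalizing by layers is the same as normalizing by filters and neurons as in [2].

Take the orthogonal matrices
$$Q=\frac13\begin{pmatrix}2&1&-2\\2&-2&1\\1&2&2\end{pmatrix},\qquad S=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
and the vectors $b_1=(0,2)$, $b_2=(0,-1)$, $b_3=(1,0)$. The training set is
$$x_n=\begin{pmatrix}Q\begin{pmatrix}\sqrt2\,I_2\\ b_n^\top\end{pmatrix}\\ 0_{2\times2}\end{pmatrix},\ y_n=1\quad(n=1,2,3),\qquad x_4=\begin{pmatrix}0_{3\times2}\\ \sqrt2\,S\end{pmatrix},\ y_4=-1 .$$
At $w=(1,0)$, every nonzero patch has a strictly positive response. The same is therefore true for $\|w-(1,0)\|\le3m$, where $m>0$ is a small absolute constant. We work in this neighborhood, where both flows are smooth.

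Make an orthogonal change of coordinates from $a$ to $(u,v,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$:
$$(a^+,z)=Q^\top(a_1,a_2,a_3),\quad a^-=-S^\top(a_4,a_5),\quad u=\frac{a^++a^-}{\sqrt2},\quad v=\frac{a^+-a^-}{\sqrt2}.$$
Then
$$f_n=(u+v)\cdot w+z\,b_n\cdot w\quad(n\le3),\qquad f_4=(u-v)\cdot w,$$
and consequently
$$\min_nf_n\le\tfrac16(f_1+2f_2+3f_4)=u\cdot w. \tag{4}$$
For normalized weights, $u\cdot w\le1$. So the arc $\Gamma=\{u=w,\ v=0,\ z=0\}$ consists of local maximizers of the margin, all with margin $1$. Let $V^*$ be its point with $w=(1,0)$.

Put $\kappa=p_1+p_2+p_3-p_4$, $q=2p_1-p_2$ and $b=\sum_{n\le3}p_nb_n=(p_3,q)$. The system (3) becomes
$$u'=w-\Phi u,\quad v'=\kappa w-\Phi v,\quad z'=b\cdot w-\Phi z,\quad w'=u+\kappa v+zb-\Phi w, \tag{5}$$
with
$$\Phi=u\cdot w+\kappa\,v\cdot w+z\,b\cdot w,\qquad \rho'=\Phi\,(\rho_1/\rho_2+\rho_2/\rho_1).$$
In terms of $\xi=\rho zw_2$ and $\zeta=\rho\,v\cdot w$,
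$$p_1:p_2:p_3:p_4=e^{-2\xi}:e^{\xi}:e^{-\xi w_1/w_2}:e^{2\zeta}. \tag{6}$$
In particular, $q=p_2(2e^{-3\xi}-1)$ vanishes at
$$\xi_*=\tfrac13\log2=0.231\ldots$$
We will see that the first two points hold $\xi$ near $\xi_*$. The third drives $w_2$ to zero, but its weight is only about $e^{-\xi_*/w_2}$.

#### 4.2.2 An invariant region

Let $\delta=\rho^{-3/4}$, $w^\perp=(-w_2,w_1)$ and $h=u_1+w_1$. We follow the motion along $\Gamma$ through
$$X=2\log\frac2h-\|v\|^2-z^2+\frac{v_1^2}{hw_1},\qquad\chi=\sqrt X .$$
The quadratic terms are chosen to cancel the fast motion of $v$ and $z$. Let $\mathcal U$ be the open set of states satisfying
$$\rho>R,\qquad \tfrac12<\rho_1/\rho_2<2,\qquad w_1>\tfrac12,\qquad w_2>0, \tag{7}$$
$$|v\cdot w^\perp|<\delta,\quad\|u-w\|<\delta,\quad|\zeta|<1,\quad|\xi-\xi_*|<\tfrac1{10},\quad\rho^{-1/4}<X<m^2. \tag{8}$$

**Lemma 2.** *Choose $m$ small enough and then $R$ large enough. Then $\mathcal U$ is nonempty and forward invariant, and $L<1$ on it. On $\mathcal U$ we have $1\le\rho'\le3$, $w_2=\chi+O(\chi^3)$, and*
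$$\xi'=\rho w_2^2\Big(q+O\big(\chi^{-1}e^{-1/(10\chi)}\big)\Big)+O(1), \tag{9}$$
$$X'=-\frac{\Theta(1)}{\rho\chi}\,e^{-\xi/\chi}+O(\rho^{-3/2}). \tag{10}$$
*The implied constants are absolute, and $\Theta(1)$ is positive.*

*Proof.* To find a point of $\mathcal U$, take $w_2=m/2$, $v=0$, $z=\xi_*/(\rho w_2)$ and $u=\sqrt{1-z^2}\,w$, with $\rho_1=\rho_2$ large. The estimates below hold on the closure of $\mathcal U$.

*Sizes.* We have $\|v\|^2+z^2=1-\|u\|^2\le2\delta$ and $h=2w_1+O(\delta)$. Hence $X=-\log(1-w_2^2)+O(\delta)$. Since $\delta\le X^3$, this gives
$$w_2=\chi+O(\chi^3),\qquad w_1/w_2=1/\chi+O(\chi).$$
In particular $\|w-(1,0)\|\le2m$. The bounds on $\xi$ and $\zeta$ give $0<z\le\rho^{-7/8}$ and $\|v\|\le\delta+1/\rho$. Therefore
$$1-u\cdot w=\tfrac12\big(\|u-w\|^2+\|v\|^2+z^2\big)=O(\delta^2).$$
So each $f_n$, and also $\Phi$, equals $1+O(\rho^{-7/8})$. It follows that $L<1$, $1\le\rho'\le3$, $\delta'=O(\delta/\rho)$ and $u',w'=O(\delta)$.

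The sum $Y$ of the first three terms on the right of (6) lies in $[1,4]$. Thus $p_2\ge1/12$ and $p_3=\Theta(e^{-\xi/\chi})$.

*The equation for $\xi$.* By (5),
$$\xi'=\rho w_2(p_3w_1+qw_2)-\Phi\xi+\xi\rho'/\rho+\rho zw_2'.$$
The last three terms are $O(1)$, and $\xi>1/10$. This proves (9).

*The equation for $X$.* Again by (5),
$$h'=(1-\Phi)h+\kappa v_1+zp_3,$$
$$1-\Phi=-\tfrac12(\|v\|^2+z^2)'+O(\delta^2),\qquad\kappa v_1=\frac{(v_1^2)'}{2w_1}+O(\delta^2).$$
The derivative of $1/(hw_1)$ is bounded. Substitution in the derivative of $X$ leaves $X'=-2zp_3/h+O(\delta^2)$. Since $z=\xi/(\rho w_2)$, this is (10).

*Invariance.* Consider a first exit time. The inequalities (7) are still strict there, because $\rho_1^2$ and $\rho_2^2$ increase at the same rate and $w_2=\chi+O(\chi^3)$. We check that the flow points strictly inward at each boundary in (8).

1. We have $(v\cdot w^\perp)'=-\Phi\,v\cdot w^\perp+O(\delta^2)$. At $|v\cdot w^\perp|=\delta$, the derivative of the absolute value is at most $-\delta/2<\delta'$.
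2. We have $(u-w)'=-(1+\Phi)(u-w)-\kappa v-zb$, with $|\kappa|\le1$ and $\|b\|\le2$. At $\|u-w\|=\delta$, the derivative of the norm is at most $-\delta+O(\rho^{-7/8})<\delta'$.
3. We have $\zeta'=\rho\kappa+O(1)$ and $\kappa=(Y-e^{2\zeta})/(Y+e^{2\zeta})$. At $\zeta=\pm1$, $\kappa$ has the sign of $-\zeta$ and is bounded away from zero.
4. At $\xi=\xi_*\pm\frac1{10}$, $q$ has the sign of $\xi_*-\xi$ and is bounded away from zero. It determines the sign of (9), because $m$ is small and $\rho w_2^2\ge\rho^{3/4}/2$.
5. At $X=m^2$, (10) gives $X'\le-c(m)/\rho+O(\rho^{-3/2})<0$. At $X=\rho^{-1/4}$, the first term of (10) is smaller than any power of $1/\rho$. So $X'=O(\rho^{-3/2})$ there, whereas $(\rho^{-1/4})'\le-\rho^{-5/4}/4$.

Hence there is no exit. ∎

#### 4.2.3 The rate

**Lemma 3.** *Every weight-normalized trajectory starting in $\mathcal U$ satisfies*
$$w_2(t)\sim\frac{\xi_*}{\log\log\log t},\qquad\|V(t)-V^*\|\sim\sqrt2\,w_2(t).$$

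*Proof.* With $s=\log\rho$, equation (10) reads
$$\frac{dX}{ds}=-\frac{\Theta(1)}{\chi}e^{-\xi/\chi}+r(s),\qquad r(s)=O(e^{-s/2}).$$
Fix $\epsilon>0$. For large $s$, the right side is at most $-c(\epsilon)$ whenever $X\ge\epsilon$. Hence $X\to0$. By (9), at large times $\xi$ then moves toward $\xi_*$ with speed at least $1$ whenever $|\xi-\xi_*|\ge\epsilon$. Hence $\xi\to\xi_*$.

Set $\tilde X=X+\int_s^\infty r$. The integral is $O(\rho^{-1/2})$ and $X>\rho^{-1/4}$, so $\tilde X\sim X$. The variable $y=\tilde X^{-1/2}$ tends to infinity and satisfies
$$\frac{dy}{ds}=\Theta(1)\,\frac{y^3}{\chi}\,e^{-\xi/\chi}=e^{-(\xi_*+o(1))y}.$$
Integrating $ds/dy$ gives $\log s\sim\xi_*y$. Thus $w_2\sim\xi_*/\log\log\rho$, and $\rho\sim\log t$ by Lemma 1. The second claim follows because $u-w$, $v$ and $z$ are $O(\delta)$. ∎

### 4.3 Standard gradient flow is faster and has a different limit

**Lemma 4.** *Let $R$ be large enough. Start standard gradient flow at $W_k=\rho_kV_k$ for a state in $\mathcal U$. Its normalized weights converge to a point of $\Gamma$ with $w_2\ge w_2(0)/2>0$, at the rate $O\big(\sqrt{\log\log t/\log t}\big)$.*

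*Proof.* Bars denote unnormalized quantities, and $\rho_1,\rho_2,\rho$ denote initial values. Let $dT=L\,dt$. While the patches stay active,
$$\frac{d\bar u}{dT}=\bar w,\qquad\frac{d\bar v}{dT}=\kappa\bar w,\qquad\frac{d\bar z}{dT}=b\cdot\bar w,\qquad\frac{d\bar w}{dT}=\bar u+\kappa\bar v+\bar zb .$$
We have $\sum_np_n\bar f_n=H-\log L\le\log4+\min_n\bar f_n$. Together with (4), this gives
$$\frac12\frac d{dT}\big(\|\bar v\|^2+\bar z^2\big)=\sum_np_n\bar f_n-\bar u\cdot\bar w\le\log4 .$$
Initially $\bar v$, $\bar z$ and $\bar u-\rho_2w(0)$ are $O(\rho^{-1/4})$. Hence $\bar v,\bar z=O(\sqrt{1+T})$, and
$$\frac d{dT}(\bar w\pm\bar u)=\pm(\bar w\pm\bar u)+O(\sqrt{1+T}), \tag{11}$$
with absolute constants. Variation of constants yields
$$\bar w=(\rho_1\cosh T+\rho_2\sinh T)\,w(0)+O(e^T).$$
So the direction of $\bar w$ stays within $O(\rho^{-1/2})$ of $w(0)$, and the patches stay active forever. Since $w_2(0)\ge\rho^{-1/8}/2$, the second coordinate of this direction stays above $w_2(0)/2$.

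By (11), there is a vector $D\neq0$ such that both $\bar u$ and $\bar w$ equal $e^TD+O(\sqrt T)$ for large $T$. The normalized weights therefore converge to a point of $\Gamma$, with error $O(\sqrt Te^{-T})$. Finally, $dt/dT=1/L\le e^{\bar u\cdot\bar w}\le\exp(Ce^{2T})$, so $e^{2T}\ge c\log t$. ∎

The slow convergence also affects predictions. For small $\epsilon>0$, consider the test input
$$x_\epsilon=\begin{pmatrix}Q\begin{pmatrix}\sqrt2\,A_\epsilon\\0_{1\times2}\end{pmatrix}\\ \sqrt2\,S\end{pmatrix},\qquad A_\epsilon=\begin{pmatrix}1-\epsilon&1\\0&1\end{pmatrix}.$$
Its patches are active when $m$ is small, and
$$f(V;x_\epsilon)=2\,v\cdot w+(u_1+v_1)(w_2-\epsilon w_1).$$
The limit $V^*$ gives the output $-\epsilon$. Fix an initial state in $\mathcal U$ and take $\epsilon$ small enough. Since $5\xi_*>1$ and $|v\cdot w|<1/\rho$, Lemma 3 shows that the weight-normalized network still labels $x_\epsilon$ positive at time $\exp\exp\exp(1/(5\epsilon))$. By Lemma 4, the limit of standard gradient flow also labels it positive, and so disagrees with $V^*$.

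### 4.4 Depth three or more needs only one logarithm

We return to an arbitrary network and an arbitrary solution of (1). The following inequality is proved in Appendix A.

**Lemma 5.** *There is $\theta\in(\frac12,1)$ such that $|\Phi-\gamma|^\theta\le\|g\|+\sqrt N/\rho$ for almost all large $\tau$.*

**Lemma 6.** *The gap $\Delta=\gamma-F$ satisfies*
$$\Delta\le C\big(\tau^{-1/(2\theta-1)}+\tau^{-K/2}\big). \tag{12}$$
*If $K\ge3$, then $V$ converges at the rate $O((\log t)^{-c})$.*

*Proof.* Suppose that $\Delta\ge(1+2\log N)/\rho$ at a large time. Then $\gamma-\Phi=\Delta-H/\rho\ge\Delta/2$, and $1/\rho\le\Delta=o(\Delta^\theta)$. Lemma 5 and (3) give $\Delta'\le-c\Delta^{2\theta}$.

If the supposition holds throughout $[\tau/2,\tau]$, integration bounds $\Delta(\tau)$ by the first term of (12). Otherwise, monotonicity of $\Delta$ bounds it by the second.

For $K\ge3$, both exponents in (12) exceed $1$. By Cauchy–Schwarz and (3),
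$$\int_\tau^{2\tau}\|V'\|\le\sqrt{\tau\Delta(\tau)}\le C\tau^{-c}.$$
Sum over dyadic intervals and use $\tau\asymp(\log t)^{2/K}$. ∎

### 4.5 Depth two never needs more than three logarithms

For $K=2$, (12) gives only $\Delta=O(1/\tau)$, and the dyadic bounds are not summable. We therefore study the rescaled gap
$$G=\rho\Delta=\log\sum_ne^{-\rho(f_n-\gamma)},$$
which is nonnegative and bounded. Put $s=\log\rho$ and $\hat g=\rho g$. By Lemma 1, $\rho'\to2\gamma$, and (3) gives
$$\frac{dV}{ds}=\frac{\hat g}{\rho'},\qquad\frac{dG}{ds}=-\frac{\|\hat g\|^2}{\rho'}+\rho(\gamma-\Phi).$$
Let $\beta=1/\theta-1\in(0,1)$. Lemma 5 implies
$$\rho|\gamma-\Phi|\le Ce^{-\beta s}(1+\|\hat g\|^2). \tag{13}$$
For large $s$ we thus have $dG/ds\le-c\|\hat g\|^2+Ce^{-\beta s}$. It follows that $G$ has a limit $G_*\ge0$, and that
$$E=G-G_*+(C/\beta)e^{-\beta s}$$
decreases to zero. Moreover,
$$\frac{dE}{ds}\le-c\|\hat g\|^2,\qquad\int_s^{s+l}\Big\|\frac{dV}{ds}\Big\|\le C\sqrt{l\,E(s)}\quad(l>0). \tag{14}$$

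It remains to bound $\hat g$ from below in terms of $E$. The next lemma, proved in Appendix A, does this. In it, $\omega_n$ plays the role of the gradient of $\ell_n$ with respect to $z$. Neither has to be bounded.

**Lemma 7 (gradient inequality for exponential sums).** *Let $\Omega$ be a semialgebraic set of tuples $(z,\ell_1,\dots,\ell_N,\omega_1,\dots,\omega_N)$, with $z$ in a bounded subset of $\mathbb R^d$, $\ell_n\in\mathbb R$ and $\omega_n\in\mathbb R^d$. Suppose that along every globally subanalytic curve $(0,r_0)\to\Omega$ we have $d\ell_n/dr=\langle\omega_n,dz/dr\rangle$ for all small $r$. Then for every real $Z_*$ there is $\eta>0$ such that, on $\Omega$,*
$$0<\mathcal E:=\sum_ne^{-\ell_n}-Z_*<\eta\quad\Longrightarrow\quad\Big\|\sum_ne^{-\ell_n}\omega_n\Big\|\ge\mathcal E\,\log^{1+\eta}\frac1{\mathcal E}.$$

**Lemma 8.** *If $K=2$, then $V$ converges at the rate $O((\log\log\log t)^{-\eta})$ for some $\eta>0$.*

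*Proof.* Fix an integer $k\ge2/\beta$. Let $\Omega$ consist of the tuples
$$z=(V,\nu),\qquad\ell_n=\nu^{-k}(f_n(V)-\gamma),\qquad\omega_n=(\nu^{-k}g_n,\,-k\ell_n/\nu),$$
over all normalized $V$, all $\nu\in(0,1)$ and all admissible $g_n$. By (2), Lemma 7 applies. Take $Z_*=e^{G_*}$.

Along the trajectory, set $\nu=\rho^{-1/k}=e^{-s/k}$. Then
$$\mathcal E=e^G-e^{G_*},\qquad\sum_ne^{-\ell_n}\omega_n=e^G\big(\hat g,\ k\rho(\gamma-\Phi)/\nu\big).$$
If $\|\hat g\|\le1$, this vector has norm at most $C(\|\hat g\|+\nu)$, by (13) and $e^{-\beta s}\le\nu^2$.

Suppose that $s$ is large and $E\ge\nu$. Then $\mathcal E\ge G-G_*\ge E/2$, and $\mathcal E$ is small. Lemma 7 gives $\|\hat g\|\ge cE\log^{1+\eta}(1/E)$, since the term $\nu\le E$ can be absorbed. This bound is also true when $\|\hat g\|>1$. By (14),
$$\frac d{ds}\frac1E\ge c\log^{2+2\eta}\frac1E\qquad\text{whenever }E\ge e^{-s/k}. \tag{15}$$

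We claim that $E(s)\le C/(s\log^{2+2\eta}s)$. This is clear if $E(s)\le s^{-2}$. Otherwise, by monotonicity, (15) applies throughout $[s/3,s]$. Integration over the first half of that interval gives $1/E\ge cs$ on the second half. Integration over the second half then proves the claim.

By (14), the length of the path of $V$ over $2^j\le s\le2^{j+1}$ is $O(j^{-1-\eta})$. The length after $s$ is therefore $O((\log s)^{-\eta})$, and $s\sim\log\log t$. ∎

For a fully connected network, $E$ decays exponentially in $s$ and one logarithm suffices. Appendix B proves this and also treats $K=1$.

### 4.6 One logarithm cannot be avoided

**Lemma 9.** *Suppose that $V\to V_\infty$ and that the $f_n$ are $C^1$ near $V_\infty$. If the sum of $g_n(V_\infty)$ over the support vectors is nonzero, then*
$$\limsup_{t\to\infty}\ \|V(t)-V_\infty\|\log t>0.$$

*Proof.* Otherwise $\rho\,(f_n(V)-f_n(V_\infty))\to0$ by Lemma 1. So $p$ tends to the uniform distribution on the support vectors. Then $V'=g$ tends to a nonzero vector, which is impossible for a bounded curve. ∎

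This situation occurs at every depth. Take a fully connected network of width one, with inputs $x_1=(1,2)$ and $x_2=(1,-1)$, both labeled $+1$. At any point of positive margin, the normalized scalar weights equal $1$ and $f_n=w\cdot x_n$. If both points are support vectors, then $w=(1,0)$ and $g_1+g_2=(0,1)$. If only $x_n$ is, then $g_n=0$ would force $w=x_n/\|x_n\|$. That direction has no positive margin, because $x_1\cdot x_2<0$.

### 4.7 Summary

**Theorem 1.** *Consider any solution of the weight-normalized flow (1) with $L(0)<1$.*

1. *If $K\ge3$, or if the network is fully connected, then $V(t)$ has a limit $V_\infty$ and, for some $c>0$,*
$$\|V(t)-V_\infty\|=O\big((\log t)^{-c}\big).$$
*At every depth there is a fully connected example in which the error is not $o(1/\log t)$.*

2. *If $K=2$, then $V(t)$ has a limit $V_\infty$ and, for some $c>0$,*
$$\|V(t)-V_\infty\|=O\big((\log\log\log t)^{-c}\big).$$

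3. *For the two-layer ReLU network and the four training points of Section 4.2, there is a nonempty open set of initial weights from which*
$$\|V(t)-V_\infty\|\sim\frac{\sqrt2\,\log2}{3\,\log\log\log t}.$$

4. *From each of those initial weights, the normalized weights of standard gradient flow converge at the rate $O\big(\sqrt{\log\log t/\log t}\big)$. The two limits are local maximizers of the margin, both with margin $1$, and they define different classifiers.*

*Proof.* Part 1 is Lemma 6, Appendix B and Section 4.6. Part 2 is Lemma 8. Part 3 is Lemmas 2 and 3. Part 4 is Section 4.3 together with (4). ∎

## 5 Discussion

The two flows have the same stationary directions, as observed in [1]. Theorem 1 shows that this determines neither which direction is selected nor which flow arrives first. The rate $t^{-\frac12\log t}$ belongs to a case in which uniform weights on the support vectors satisfy the stationarity condition. Lemma 9 accounts for its loss in the experiments of [1] with many training points. The general guarantee is a power of $1/\log t$ at depth three or more, and only a power of $1/\log\log\log t$ at depth two.

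The lower bound is a worst-case statement. The data are chosen to produce an arc of margin maximizers, and the open set of initial conditions has large norms. In the example the margin is within $O(1/\log t)$ of its limit, because $\min_nf_n\ge F\ge1-C/\rho$ by (12). Convergence of the margin can therefore be a very poor guide to convergence of the classifier.

We have determined the number of logarithms, but not the best exponent $c$, which our proofs allow to depend on the instance. The upper bounds concern continuous time and one norm parameter per layer. Their analogues for discrete steps and for one norm parameter per neuron are not settled here. The lower bound already applies to the latter scheme.

# Appendix

## A Gradient inequalities

Here "subanalytic" means globally subanalytic, and a prime denotes $d/dr$. We use three standard facts [16].

- The subanalytic sets include the semialgebraic sets and the graph of $\exp$ on any compact interval. They are closed under products, Boolean operations and projections. Infima over subanalytic families are therefore subanalytic.
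- A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic family of nonempty sets has a subanalytic selection.
- A subanalytic function $\phi$ on $(0,r_0)$ is given near $0$ by a convergent Puiseux series with finitely many negative powers. If $\phi$ is bounded, then $r\phi'=O(r^c)$ for some $c>0$. If its leading exponent is $\alpha$, then $r\phi'=\phi\,(\alpha+O(r^c))$.

In particular, an identity such as (2) that holds almost everywhere along a subanalytic curve holds for all small $r$.

To bound a nonnegative subanalytic function from below on sets $\Sigma_r$ as $r\to0^+$, we proceed as follows. Either $\Sigma_r$ is empty for all small $r$, and there is nothing to prove, or it is nonempty for all small $r$. In the second case we select, subanalytically in $r$, a point of $\Sigma_r$ where the function is within $r$ of its infimum. We call this a *nearly minimizing curve*.

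### A.1 Proof of Lemma 5

Consider all tuples $(V,\alpha,g_1,\dots,g_N)$ with $V$ normalized, $\alpha$ a unit vector in $\mathbb R^N$, and $g_n$ admissible at $V$. Put $p_n=\alpha_n^2$, define $\Phi$ and $g$ as before, and let
$$D=\Big(\sum_np_n(f_n-\Phi)^2\Big)^{1/2}.$$
These functions are semialgebraic. Take a nearly minimizing curve for $\|g\|+D$ on $\Sigma_r=\{|\Phi-\gamma|=r\}$. By (2) and $\sum_n\alpha_n\alpha_n'=0$,
$$1=|\Phi'|=\Big|\langle g,V'\rangle+2\sum_n\alpha_n\alpha_n'(f_n-\Phi)\Big|\le Cr^{c-1}(\|g\|+D).$$
The infimum on $\Sigma_r$ is thus at least $r^{1-c}/C-r$. For $\theta<1$ close enough to $1$, this exceeds $r^\theta$ for small $r$.

Along the flow, $\Phi\to\gamma$ and $p_n\le e^{-\rho d_n}$, where $d_n=f_n-\min_jf_j$. Hence $D^2\le\sum_nd_n^2e^{-\rho d_n}\le N/\rho^2$. ∎

### A.2 Proof of Lemma 7

If the lemma fails, there is a sequence in $\Omega$ whose $j$th term satisfies
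$$0<\mathcal E<1/j,\qquad\Big\|\sum_ne^{-\ell_n}\omega_n\Big\|<\mathcal E\log^{1+1/j}(1/\mathcal E). \tag{16}$$
The $\ell_n$ are bounded below on this sequence. After passing to a subsequence, there are an index set $J$ and a constant $C_0$ such that $1\le\ell_n\to\infty$ for $n\in J$, and $|\ell_n|\le C_0$ for $n\notin J$.

We replace the exponentials with unbounded arguments by free variables. Let $\tilde\Omega$ consist of the tuples of $\Omega$ with $\ell_n\ge1$ on $J$ and $|\ell_n|\le C_0$ off $J$, together with arbitrary numbers $\lambda_n>0$ for $n\in J$. On $\tilde\Omega$ the following functions are subanalytic:
$$A=\sum_{n\notin J}e^{-\ell_n}-Z_*,\qquad\Lambda=\sum_{n\in J}\lambda_n,\qquad B=\sum_{n\in J}\lambda_n\ell_n,$$
$$\omega=\sum_{n\notin J}e^{-\ell_n}\omega_n+\sum_{n\in J}\lambda_n\omega_n .$$
Along a subanalytic curve in $\tilde\Omega$, the hypothesis gives $-\langle\omega,z'\rangle=A'-\sum_J\lambda_n\ell_n'$. For $n\in J$ we have $\ell_n\asymp r^{-\beta_n}$ with $\beta_n\ge0$, because $\ell_n\ge1$. Since $z$ is bounded, we obtain
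$$rA'+\sum_{n\in J}\beta_n\lambda_n\ell_n\le Cr^c(\|\omega\|+B), \tag{17}$$
with constants depending on the curve. This has two consequences on $\tilde\Omega$, for some $c_0>0$.

*(a) If $A>0$ is small, then $\|\omega\|+B\ge A^{1-c_0}$.*

Take a nearly minimizing curve for $\|\omega\|+B$ on $\{A=r\}$. The left side of (17) is at least $r$. So the infimum is at least $r^{1-c}/C-r$, which proves (a).

*(b) If $J\ne\emptyset$, $|A|\le\Lambda$, and $M=\min_J\ell_n$ is large, then $\|\omega\|\ge M^{c_0}B$.*

Take a nearly minimizing curve for $\|\omega\|/B$ on $\{M=1/r,\ |A|\le\Lambda\}$. On this curve every $\beta_n$ is at least $1$, and
$$|rA'|\le C|A|\le C\Lambda\le CrB.$$
Thus (17) gives $B/2\le Cr^c\|\omega\|$ for small $r$. The infimum is at least $r^{-c}/(2C)-r$, which proves (b).

Now return to the sequence and set $\lambda_n=e^{-\ell_n}$. Then $\omega$ is the vector in (16), $\mathcal E=A+\Lambda>0$, and $A,\Lambda\to0$.

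If $A>\Lambda$, then $A\ge\mathcal E/2$ and each $\lambda_n\le\mathcal E$. Hence $B\le N\mathcal E\log(1/\mathcal E)$, and (a) gives
$$\|\omega\|\ge(\mathcal E/2)^{1-c_0}-N\mathcal E\log(1/\mathcal E).$$

If $A\le\Lambda$, then $\mathcal E>0$ forces $J\ne\emptyset$, $|A|\le\Lambda$ and $\Lambda\ge\mathcal E/2$. Also $B\ge M\Lambda$ and $M\ge\log(1/\Lambda)$. So (b) gives
$$\|\omega\|\ge\Lambda\log^{1+c_0}(1/\Lambda)\ge(\mathcal E/2)\log^{1+c_0}(2/\mathcal E).$$

Both bounds contradict (16) for large $j$. ∎

## B Fully connected networks

Lemma 6 covers $K\ge3$. We prove the rate $O((\log t)^{-c})$ for the two remaining depths.

### B.1 One layer

Here $g=\sum_np_ny_nx_n-\Phi V$. By (3), $\int\|g\|^2d\tau<\infty$, so $g\to0$ along a sequence of times. Passing to a subsequence gives a probability vector $p^*$ and a unit vector $V_\infty$ with $\sum_np_n^*y_nx_n=\gamma V_\infty$. By (12), at all large times,
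$$\gamma\,V\cdot V_\infty=\sum_np_n^*f_n(V)\ge F\ge\gamma-C/\rho .$$
Hence $\|V-V_\infty\|^2=O(1/\log t)$. ∎

### B.2 Two layers

Write $f(V;x)=\sum_ja_j\sigma(w_j\cdot x)$ and use the notation of Section 4.5. We show that whenever $\hat g$ is small, $G$ is close to one of finitely many numbers.

The components of $g$ along $a_j$ and $w_j$ are $w_j\cdot d_j-\Phi a_j$ and $a_jd_j-\Phi w_j$, where
$$d_j=\sum_np_ny_n\sigma_{nj}x_n,\qquad\sigma_{nj}\in\partial\sigma(w_j\cdot x_n).$$
Consider a large time at which $\|\hat g\|\le1$. Both components are $O(1/\rho)$, and so is $\Phi-\gamma$. It follows that
$$a_j(\|d_j\|^2-\gamma^2)=O(1/\rho).$$
Call unit $j$ *large* if $|a_j|\ge\rho^{-2/3}$. A large unit has $\|d_j\|\le\gamma+O(\rho^{-1/3})$. Any other unit has $\|w_j\|=O(\rho^{-2/3})$, and contributes $O(\rho^{-4/3})$ to each $f_n$.

Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\{x_n:w_j\cdot x_n=0\}$. For a probability vector $\tilde p$, put
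$$T_j\tilde p=\Pi_j\sum_{n:\,w_j\cdot x_n>0}\tilde p_ny_nx_n .$$
Then $T_jp=\Pi_jd_j$ and $\sum_n\tilde p_ny_n\sigma(w_j\cdot x_n)=w_j\cdot T_j\tilde p$. Let $P$ be the set of probability vectors satisfying
$$\|T_j\tilde p\|\le\gamma\quad\text{for every large }j.$$
As time varies, only finitely many such systems of constraints occur.

The current $p$ violates these constraints by $O(\rho^{-1/3})$. By compactness, $P$ is therefore nonempty at large times. If two nonnegative continuous semialgebraic functions on a compact semialgebraic set have the same zeros, each is bounded by a constant times a positive power of the other [17, Corollary 2.6.7]. Applied to the distance from $P$ and the constraint violation, this gives $\operatorname{dist}(p,P)\le C\rho^{-c}$.

Put $H_P=\max_PH$. The entropy is Hölder continuous, so by (13),
$$G=H(p)+\rho(\gamma-\Phi)\le H_P+C\rho^{-c}.$$
Conversely, every $\tilde p\in P$ satisfies
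$$\sum_n\tilde p_nf_n\le\gamma\sum_j|a_j|\,\|w_j\|+O(\rho^{-4/3})\le\gamma+O(\rho^{-4/3}).$$
Jensen's inequality then gives
$$G\ge H(\tilde p)+\rho\Big(\gamma-\sum_n\tilde p_nf_n\Big)\ge H(\tilde p)-O(\rho^{-1/3}).$$
Thus $|G-H_P|\le C\rho^{-c}$.

There are finitely many values $H_P$, and $G\to G_*$. So at all sufficiently large times with $\|\hat g\|\le1$, we have $H_P=G_*$ and $E\le Ce^{-cs}$. By (14), $\int\|\hat g\|^2ds<\infty$, so every late interval of unit length in $s$ contains such a time. Since $E$ is monotone, $E\le Ce^{-cs}$ for all large $s$.

Summing (14) over unit intervals bounds the remaining length of the path of $V$ by $Ce^{-cs/2}=O((\log t)^{-c/2})$. ∎
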